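\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newenvironment{proof}{\par\noindent{\em Proof: }}{\hfill$\blacksquare$\par\medskip}

\newcommand{\xhat}{\hat{x}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\betahat}{\hat{\beta}}
\newcommand{\res}{\tilde{y}}
\newcommand{\so}{\sigma_{obs}}
\newcommand{\sy}{\sigma_{sys}}
\newcommand{\defn}{\triangleq}
\newcommand{\eps}{\epsilon}

\title{A Pathwise Analysis of Least Squares and\\ Kalman Filtered Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalman Filtered Compressed Sensing (KF-CS) tracks a sequence of sparse signals by running a Kalman filter (KF) on an estimated support, which it enlarges by applying compressed sensing (CS) to the filter's residual. LS-CS does the same with least squares (LS). Vaswani showed that both converge in probability to the genie-aided estimators that are told the true support. In this work we give a short, self-contained proof. We show that (a) no wrong index is ever added and only bounded coefficients can be missed, and (b) in information form, the KF on the true support contracts at every step in the ordinary Euclidean norm. Both facts are deterministic. The proof needs weaker hypotheses than the original and gives almost sure convergence at a geometric rate.
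\end{abstract}

\section{Introduction}

Vaswani introduced KF-CS in \cite{icip} to recover sparse signal sequences causally from few noisy measurements. The main result of \cite{source}, its Theorem 2, says that KF-CS converges in probability to the genie-aided KF, and LS-CS to genie-aided LS. Its proof quotes the Dantzig selector bound of Cand\`es and Tao \cite{dantzig}, estimates the delay in detecting the support, and then uses a lemma on wrongly initialized filters which is not proved there. The only proof of that lemma that we know of is in \cite[Lemma 2, Appendix E]{kfcsres}. It invokes the steady state theory of the KF, shows that the limiting closed loop matrix has spectral radius below one, passes to a norm adapted to this matrix, and derives mean square convergence conditioned on correct detection. Filter stability is classical for much more general models, e.g.\ through detectability and stabilizability \cite{am81} or contraction of the Riccati map in a Riemannian metric \cite{bougerol}; see \cite{rawlings} for a recent approach through optimization.

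Our {\em contribution} is a proof that needs none of these results. In Sec.~\ref{algos}, we recall the algorithms and put the KF in information form. In Sec.~\ref{cs}, we prove an entrywise error bound for the CS step, which is all that thresholding requires. In Sec.~\ref{converge}, we compare the two filters directly, along each sample path, and obtain the theorem. Its original statement is Corollary \ref{original}. Sec.~\ref{discuss} compares the proofs.

\medskip
{\em Problem Definition. }
The signal $x_t \in \mathbb{R}^m$ and the observation $y_t \in \mathbb{R}^n$, $n<m$, follow
\begin{equation}
y_t = A x_t + w_t, \qquad x_t = x_{t-1} + \nu_t, \qquad x_0 = 0, \qquad \nu_t \sim \mathcal{N}(0, \sy^2 I_{N_t}).
\label{model}
\end{equation}
The $\nu_t$ are independent and $\sy>0$. The supports $N_t \subseteq \{1,\dots,m\}$ are nonrandom and unknown, and $I_T$ is the diagonal matrix with ones on $T$ and zeros elsewhere. The filters use $\so^2>0$ as the variance of the noise $w_t$.

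We write $'$ for transpose, $v_T$ and $A_T$ for the entries and columns indexed by $T$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\succeq$ for the semidefinite order. A vector is $S$-sparse if it has at most $S$ nonzero entries. As in \cite{dantzig}, $\delta_S$ and $\theta_{S,S'}$ are the smallest constants such that
\[
(1-\delta_S)\|u\|^2 \le \|Au\|^2 \le (1+\delta_S)\|u\|^2, \qquad |(Au)'Av| \le \theta_{S,S'} \|u\| \, \|v\|
\]
for all $S$-sparse $u$ and $S'$-sparse $v$ with disjoint supports. Throughout, $S$ is the sparsity bound called $S_{max}$ in \cite{source}.

\section{The KF-CS and LS-CS Algorithms}
\label{algos}

\subsection{Kalman and LS Steps}

Say that a pair $(\xhat,P)$ {\em lives on} $T$ if $\xhat$ vanishes off $T$, $P \succeq 0$, and $P$ vanishes off $T \times T$. Given a pair $(\xhat_{t-1},P_{t-1})$ that lives on $T$, the {\em Kalman step on $T$} computes
\begin{equation}
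\begin{aligned}
M &= P_{t-1} + \sy^2 I_T, & K &= M A'(A M A' + \so^2 I)^{-1}, \\
P_t &= (I-KA) M, \qquad & \xhat_t &= (I-KA)\xhat_{t-1} + K y_t .
\end{aligned}
\label{kf}
\end{equation}
We will use its standard information form \cite{am79}, which is derived as follows. The rows of $K$ off $T$ vanish, so we may restrict everything to $T$, where $M$ is positive definite. Then $I - K A_T = P_t M^{-1}$, and the definition of $K$ rearranges to $K = \so^{-2} P_t A_T'$. Substituting these into $I = (I-KA_T) + KA_T$ and into the formula for $\xhat_t$ gives
\begin{equation}
P_t^{-1} = M^{-1} + \so^{-2} A_T' A_T, \qquad
P_t^{-1}\xhat_t = M^{-1}\xhat_{t-1} + \so^{-2} A_T' y_t .
\label{info}
\end{equation}
In particular, $(\xhat_t,P_t)$ again lives on $T$.

The {\em LS step on $T$} sets $\xhat_t = (A_T'A_T)^{-1}A_T' y_t$ and $P_t = \so^2 (A_T'A_T)^{-1}$ on $T$, with zeros elsewhere. This pair also lives on $T$.

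\subsection{KF-CS and LS-CS}

Algorithm \ref{kfcs} is the version treated in \cite[Theorem 2]{source}: it has no deletions, and it takes an LS step whenever the support estimate changes. LS-CS uses LS steps in place of all Kalman steps. In both algorithms $T_t$ increases with $t$, and $\xhat_{t,tmp}$ vanishes off $T_{t-1}$.

\begin{algorithm}[ht]
\caption{KF-CS without deletion, with parameters $\lambda$, $\alpha_a$, $\gamma$}
\label{kfcs}
Start from $\xhat_0=0$ and $P_0=0$, with $T_0$ empty or a known part of the true support. For $t \ge 1$:
\begin{enumerate}
\item {\bf Temporary estimate.} Get $\xhat_{t,tmp}$ from $(\xhat_{t-1},P_{t-1})$ by a Kalman step on $T_{t-1}$. Let $\res_t = y_t - A\xhat_{t,tmp}$.
\item {\bf CS step.} Compute a Dantzig selector
\begin{equation}
\betahat_t \in \arg\min \{ \|b\|_1 : \|A'(\res_t - Ab)\|_\infty \le \lambda \}
\label{ds}
\end{equation}
and set $T_t = T_{t-1} \cup \{ i : \betahat_{t,i}^2 > \alpha_a \}$. If $\|\res_t\| \le \gamma$, this step may be skipped, leaving $T_t = T_{t-1}$.
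\item {\bf Final estimate.} If $T_t = T_{t-1}$, get $(\xhat_t,P_t)$ from $(\xhat_{t-1},P_{t-1})$ by a Kalman step on $T_t$. Otherwise take an LS step on $T_t$.
\end{enumerate}
\end{algorithm}

The skipping rule covers the test of \cite{source}, which skips CS when $\res_t'\Sigma_{fe}^{-1}\res_t \le \alpha_{fe}$. Here $\Sigma_{fe} = (I-AK)\Sigma(I-AK)'$ with $\Sigma = AMA'+\so^2 I$ \cite[eq.~(8)]{icip}. Since $I-AK = \so^2\Sigma^{-1}$, we have $\Sigma_{fe}^{-1} = \so^{-4}\Sigma \succeq \so^{-2} I$, so we can take $\gamma = \so\sqrt{\alpha_{fe}}$.

\section{Analyzing CS on the Filtering Error}
\label{cs}

The support is estimated by thresholding individual entries, so an $\ell_\infty$ bound on the CS error is enough. The opening of the following proof is standard \cite{dantzig}. The condition on $A$ and the estimate (\ref{cross}) are due to Cai and Zhang \cite{caizhang}, who use them to bound the $\ell_2$ error. We include a direct proof.

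\begin{lemma}
\label{dslemma}
Let $1 \le S \le m/2$ and $\delta_S + \theta_{S,S} < 1$. If $\res_t = A\beta + w$, where $\beta$ is $S$-sparse and $\|A'w\|_\infty \le \lambda$, then every solution of (\ref{ds}) satisfies
\begin{equation}
\|\betahat_t - \beta\|_\infty \le \eps \defn \frac{2\lambda\sqrt{S}}{1-\delta_S-\theta_{S,S}} .
\label{epsdef}
\end{equation}
\end{lemma}

\begin{proof}
Let $h = \betahat_t-\beta$ and let $D$ be the support of $\beta$. Since $\beta$ is feasible in (\ref{ds}),
\[
\|A'Ah\|_\infty \le 2\lambda, \qquad
\|\beta\|_1 \ge \|\beta+h\|_1 \ge \|\beta\|_1 - \|h_D\|_1 + \|h_{D^c}\|_1 .
\]
Thus $D$ carries at least half of $\|h\|_1$, and hence so does the set $U$ indexing the $S$ largest $|h_i|$. Put $a = \|h_U\|_1/S$. The weights $|h_i|$, $i \notin U$, are then each at most $a$, and they total at most $Sa$.

Let $g = A'A_U h_U$, and let $V$ index the $S$ largest $|g_i|$ with $i \notin U$. Under these two constraints on the weights, a weighted sum of the $|g_i|$ is largest when each index in $V$ gets weight $a$. Therefore
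\begin{equation}
\sum_{i \notin U} |g_i h_i| \le a\|g_V\|_1 \le a\sqrt{S}\,\|A_V'A_U h_U\| \le \theta_{S,S}\|h_U\|^2 ,
\label{cross}
\end{equation}
where we used $a\sqrt{S} \le \|h_U\|$. It follows that
\[
(1-\delta_S-\theta_{S,S})\|h_U\|^2 \le \|A_U h_U\|^2 + \sum_{i \notin U} g_i h_i = h_U' A_U' A h \le 2\lambda\sqrt{S}\,\|h_U\| .
\]
So $\|h\|_\infty \le \|h_U\| \le \eps$.
\end{proof}

\section{Convergence to the Genie-Aided Estimators}
\label{converge}

The genie-aided KF starts from the pair $(0,0)$ and takes a Kalman step on $N_t$ at each time $t$. We denote its estimate by $\xhat_{t,GAKF}$. Genie-aided LS takes an LS step on $N_t$ instead. We work under the following assumption, which is weaker than that of \cite{source} (see Corollary \ref{original}).

\begin{ass}
\label{assum}
The model (\ref{model}) holds, and
\begin{enumerate}
\item $N_{t-1} \subseteq N_t$ for all $t$, and $N_t = N_*$ for all $t \ge t_a$, where $t_a$ is finite, $|N_*| \le S$ and $T_0 \subseteq N_*$;
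\item $\|A'w_t\|_\infty \le \lambda$ and $\|w_t\| \le W$ for all $t$, for some constant $W$;
\item $1 \le S \le m/2$, $\delta_S+\theta_{S,S}<1$ and $\alpha_a \ge \eps^2$, with $\eps$ as in (\ref{epsdef}).
\end{enumerate}
\end{ass}

Lemma \ref{merge} shows that two filters on the same support merge, and Lemma \ref{support} shows that the support estimate can only miss bounded coefficients. Neither involves probability. Put
\[
r \defn \sy^2/\so^2, \qquad \rho \defn \frac{1}{1+r(1-\delta_S)} .
\]

\begin{lemma}
\label{merge}
Let $|N| \le S$ and $\delta_S<1$, and let $y_t$ be any sequence with $\|y_t\| = O(t)$. Suppose that $(\xhat_t,P_t)$ and $(\xbar_t,\bar P_t)$ live on $N$ at time $t_0$, and that both take Kalman steps on $N$ with the data $y_t$ at all $t>t_0$. Then $\|\xhat_t-\xbar_t\| = O(\rho^t)$.
\end{lemma}

\begin{proof}
Restrict everything to $N$, which we may take to be nonempty. For $t>t_0$ define
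\[
Y_t = \sy^2 P_t^{-1}, \qquad u_t = Y_t\xhat_t, \qquad R_t = (I+Y_t)^{-1} ,
\]
and likewise $\bar Y_t, \bar u_t, \bar R_t$. By (\ref{info}), $Y_t \succeq r(1-\delta_S) I$. So $Y_t^{-1}$ is bounded and $\|R_t\| \le \rho < 1$. For $t>t_0+1$ we have $\sy^2 M^{-1} = (Y_{t-1}^{-1}+I)^{-1} = R_{t-1}Y_{t-1} = I-R_{t-1}$, and (\ref{info}) becomes
\begin{equation}
Y_t = I - R_{t-1} + r A_N'A_N, \qquad u_t = R_{t-1}u_{t-1} + r A_N' y_t .
\label{rec}
\end{equation}
All of this also holds with bars. In particular $\|\bar u_t\| \le \rho\|\bar u_{t-1}\| + O(t)$, so $\bar u_t$ and $\xbar_t$ are $O(t)$.

Now subtract the two copies of (\ref{rec}). The first equation gives
\[
Y_t - \bar Y_t = \bar R_{t-1} - R_{t-1} = R_{t-1}(Y_{t-1}-\bar Y_{t-1})\bar R_{t-1} ,
\]
so $Y_t-\bar Y_t$ and $R_t-\bar R_t$ are $O(\rho^{2t})$. In the second equation the data cancel, leaving
\[
\|u_t-\bar u_t\| = \| R_{t-1}(u_{t-1}-\bar u_{t-1}) + (R_{t-1}-\bar R_{t-1})\bar u_{t-1} \| \le \rho\|u_{t-1}-\bar u_{t-1}\| + O(t\rho^{2t}) .
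\]
Divide by $\rho^t$ and sum over $t$. As $\sum_t t\rho^t<\infty$, we get $u_t-\bar u_t = O(\rho^t)$. Finally,
$\xhat_t-\xbar_t = Y_t^{-1}[(u_t-\bar u_t) - (Y_t-\bar Y_t)\xbar_t] = O(\rho^t)$.
\end{proof}

The next lemma is the thresholding argument of \cite[Lemmas 2, 3]{source}, extended to the times at which CS is skipped.

\begin{lemma}
\label{support}
Under Assumption \ref{assum}, there is a nonrandom constant $c$ such that, for both KF-CS and LS-CS and for all $t \ge 1$,
\[
T_t \subseteq N_*, \qquad |x_{t,i}| \le c \quad \text{for all } i \notin T_t .
\]
\end{lemma}

\begin{proof}
Suppose inductively that $T_{t-1} \subseteq N_*$. Then $\beta = x_t-\xhat_{t,tmp}$ vanishes off $N_*$ and equals $x_t$ off $T_{t-1}$, and $\res_t = A\beta+w_t$.

If CS is run, Lemma \ref{dslemma} applies. For $i \notin N_*$ it gives $\betahat_{t,i}^2 \le \eps^2 \le \alpha_a$, so $T_t \subseteq N_*$. For $i \notin T_t$ it gives $|x_{t,i}| \le |\betahat_{t,i}|+\eps \le \sqrt{\alpha_a}+\eps$.

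If CS is skipped, then $T_t = T_{t-1}$, and for $i \notin T_t$ we have $\sqrt{1-\delta_S}\,|x_{t,i}| \le \|A\beta\| \le \gamma+W$.

In both cases $A_{T_t}$ has full column rank, so every LS step is well defined.
\end{proof}

\begin{theorem}
\label{main}
Under Assumption \ref{assum}, the following hold with probability one. The KF-CS estimate satisfies $\|\xhat_t - \xhat_{t,GAKF}\| = O(\rho^t)$, and the LS-CS estimate equals the genie-aided LS estimate for all large $t$.
\end{theorem}

\begin{proof}
Let $i \in N_*$. Then $x_{t,i}$ is Gaussian with variance at least $(t-t_a)\sy^2$, so by Lemma \ref{support},
\[
\Pr(i \text{ belongs to no } T_s) \le \Pr(|x_{t,i}| \le c) \to 0 \quad \text{as } t \to \infty .
\]
The sets $T_t$ increase and stay inside $N_*$. Hence, almost surely, there is a $t_0$ with $T_t = N_t = N_*$ for all $t \ge t_0$. This proves the claim for LS-CS.

By the strong law of large numbers, almost surely $x_t = O(t)$, and so $y_t = O(t)$. Fix a sample path with both properties. At time $t_0$, KF-CS and the genie-aided KF both live on $N_*$, and afterwards both take only Kalman steps on $N_*$. Apply Lemma \ref{merge}.
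\end{proof}

It remains to check that this contains the original statement.

\begin{corollary}[Theorem 2 of \cite{source}]
\label{original}
Let (\ref{model}) hold with increasing, eventually constant supports of size at most $S$, where $S \ge 1$. Let $\lambda = \so\sqrt{2\log m}$ and $\|w_t\|_\infty \le \lambda/\max_i\|A_i\|_1$. Assume that $\delta_{2S}+\delta_{3S}<1$ and that $\alpha_a = C_1^2\lambda^2 S$, where $C_1 = 4/(1-\delta_S-\theta_{S,2S})$ is the constant in \cite[Theorem 1.1]{dantzig}. Then the difference between the KF-CS and genie-aided KF estimates tends to zero in probability, and so does the difference between the LS-CS and genie-aided LS estimates.
\end{corollary}

\begin{proof}
We verify Assumption \ref{assum}. Part 1 is given. Part 2 holds because $|A_i'w_t| \le \|A_i\|_1\|w_t\|_\infty \le \lambda$. For part 3, note first that $\delta_{2S}<1$ and $n<m$ force $2S<m$. The identity $4(Au)'Av = \|A(u+v)\|^2-\|A(u-v)\|^2$, applied to unit vectors with disjoint supports, gives $\theta_{S,2S} \le \delta_{3S}$. Thus
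\[
\delta_S+\theta_{S,S} \le \delta_S+\theta_{S,2S} \le \delta_{2S}+\delta_{3S} < 1 ,
\]
and $\sqrt{\alpha_a} \ge 2\eps$. This remains true if $C_1$ is read with $\delta_{2S}$ in place of $\delta_S$, which only increases it. So Theorem \ref{main} applies, and almost sure convergence implies convergence in probability.
\end{proof}

\section{Discussion}
\label{discuss}

The main simplification is Lemma \ref{merge}. The estimate $\xhat_t$ is propagated by $I-KA$, which need not be symmetric, and \cite{kfcsres} controls this matrix through its limit and a specially chosen norm. The vector $u_t$ is propagated by the symmetric matrix $(I+Y_t)^{-1}$, whose norm is at most $\rho$ from the first step on. There is then no steady state to construct and no algebraic Riccati equation to study. Since the lemma holds for each data sequence, it can be applied from the random detection time with no conditioning and no moment estimates. Probability enters only through two facts about a Gaussian random walk: it leaves every bounded interval, and it grows at most linearly.

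The proof also shows that several hypotheses of \cite{source} can be dropped. The noise need not be independent, centered or of variance $\so^2$. No bound on false additions has to be assumed. The LS step after a support change may be replaced by a Kalman step, since Lemma \ref{merge} allows any starting pair. On the other hand, the constant in $O(\rho^t)$ depends on the sample path, and our one-step contraction uses the random walk model and the full column rank of $A_{N_*}$. It is not a substitute for the general stability theory.

\end{document}
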